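# Sparse Encodings for an Unknown Number of Stragglers: Minimum Weight up to an Additive Constant in Matrix-Vector Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coding protects distributed matrix computations against stragglers, but every submatrix added to a coded job costs sparsity. Das, Ramamoorthy, Love and Brinton showed that straggler-optimal encoding needs weight $\lceil k(n-k+1)/n\rceil$ when $k$ of $n$ devices respond, and gave matching schemes designed for a known $k$. We determine how far this extends when $k$ is unknown. The matrix is split into $\Delta$ block-columns, and each device works through a fixed list of linearly coded jobs. For every $k$, any $k$ devices must suffice after $\lceil\Delta/k\rceil$ jobs each, and the cost is the average weight of those jobs. For $\Delta\ge n$ we prove an explicit lower bound. For large $n$ and $\Delta\ge n^4$ we construct one matrix-vector scheme that meets it for all $k$ at once, up to an absolute additive constant. Not knowing $k$ adds $O(1)$ to the weight when $k\ge\sqrt n$, and adds $\ln(n/k^2)+O(1)$ when $\ln^2n\le k\le\sqrt n$. At the worst $k$, it multiplies the weight by $\log^*n+O(1)$. We also show that the sparsest families of $n$ real universally decodable matrices of order $\Delta\ge n^{12}$ have $\log^*n+O(1)$ nonzero entries per row on average. The constants in the construction are large, so these results are asymptotic.

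## I. Introduction

An edge server that must multiply a large matrix by a vector can divide the work among nearby devices. Some devices will be slow or will fail, and coding lets the server finish without them. The server splits the matrix into $k$ parts, gives each of $n$ devices a linear combination of the parts, and decodes from any $k$ results.

For a sparse matrix, the time a device needs grows with the number of parts in its combination, called the *weight*. Das, Ramamoorthy, Love and Brinton [1] proved that the weight is at least

$$\hat\omega_k=\frac{k(n-k+1)}{n}.$$

They attained $\lceil\hat\omega_k\rceil$ for matrix-vector multiplication when $k\ge n/2$. Their schemes are built for one value of $k$. A scheme prepared for $n/2$ stragglers has weight about $n/4$ even when every device responds, although weight $1$ would then suffice. The conclusion of [1] points to multiple jobs of varying weights, and to limited prior knowledge of the devices, as directions for further work.

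This suggests giving each device a list of small jobs and stopping it once the server can decode. Can one set of lists be as sparse as the scheme of [1] for every number of stragglers? For a sufficiently fine partition, we show that it can, up to an additive constant, as long as at least $\sqrt n$ devices respond. Far below $\sqrt n$ it cannot, and we find the minimum weight in that range too, up to an additive constant.

**Organization:** Sec. II gives the model, earlier work and our contributions. Sec. III proves the lower bound. Sec. IV presents the matching scheme and extends it to devices of unknown speeds. Sec. V treats matrix-matrix multiplication, and Sec. VI concludes. Four technical claims are proved in the Appendix.

## II. Problem Formulation, Background and Summary of Contributions

### A. Problem Formulation

A server computes $\mathbf A^T\mathbf x$ using devices $W_0,\dots,W_{n-1}$. It partitions $\mathbf A$ into $\Delta$ equal block-columns $\mathbf A_a$, so there are $\Delta$ *unknowns* $\mathbf A_a^T\mathbf x$. A scheme consists of $n$ real $\Delta\times\Delta$ matrices $\mathbf G_i$. The $v$-th job of $W_i$ is to compute

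$$\Big(\sum_a\mathbf G_i(v,a)\,\mathbf A_a\Big)^T\mathbf x .$$

Its weight is the number of nonzero entries in row $v$ of $\mathbf G_i$. Jobs are processed in order.

If $k$ equally fast devices respond, each must finish at least $\ell_k=\lceil\Delta/k\rceil$ jobs. We ask that this many always suffice.

**Definition 1.** A scheme is *flexible* if, for every $1\le k\le n$, the first $\ell_k$ rows of any $k$ of its matrices together have rank $\Delta$.

**Definition 2.** The *weight at level $k$* is

$$\omega_k=\frac k\Delta\,\max_i\ \big(\text{total weight of the first $\ell_k$ jobs of }W_i\big).$$

When $k$ divides $\Delta$, this is the average weight of the finished jobs on the busiest device. When $\Delta=k$, it is the weight used in [1]. As in [1], the server encodes and a device multiplies each encoded submatrix separately. For very sparse $\mathbf A$, the busiest device therefore handles about $\omega_k/k$ times the number of nonzero entries of $\mathbf A$.

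If at most $s$ stragglers need to be tolerated, the lists can be cut after $\ell_{n-s}$ jobs. This gives the storage fraction $1/(n-s)$ of [1], up to rounding.

Throughout, $O(\cdot)$ hides absolute constants and $u_+=\max(u,0)$. We write $\log^*u$ for the number of applications of $\ln$ needed to bring $u$ to at most $1$.

### B. Existing Methods and Our Motivations

**A known number of stragglers:** The closest work is [1]. Its counting bound also appears in Wang et al. [3], and Dau et al. [2] showed that MDS codes have generator matrices that are both sparsest and balanced. The heterogeneous schemes of [1], [4] exploit unfinished lists by treating each job as a virtual device. They therefore decode from *any* $\Delta$ jobs. With $\Delta$ jobs per device, the bound of [1] then forces weight above $\Delta(1-1/n)$.

**An unknown number of stragglers:** Definition 1 is, up to rounding, the flexible MDS property of Li et al. [5]. Staircase codes [6] give such codes, and [7] develops flexible matrix multiplication. These works do not minimize weight. The schemes of [8] save weight by running uncoded jobs before coded ones. Rateless codes [9] need some extra jobs and succeed with high probability, whereas we require every straggler pattern to be decodable. Nested gradient codes [10] adapt the load to the number of stragglers when only a sum is wanted.

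**Unknown speeds:** The matrices $\mathbf G_i$ are *universally decodable* [11] if any prefixes with $\Delta$ rows in total have rank $\Delta$. Ramamoorthy, Tang and Vontobel [12] applied them to matrix-vector multiplication and sought sparse versions. To our knowledge, their minimum density was not known.

Table I compares the weights. The function $\Phi$ is defined in (1) below.

**Table I: Weight when $k$ devices respond**

| Scheme | Needs $k$ in advance? | Weight |
|---|---|---|
| Minimum-weight codes [1], [2] | Yes | $\lceil\hat\omega_k\rceil$ |
| Virtual devices, $\Delta$ jobs per device [1], [4] | No | more than $\Delta(1-1/n)$ |
| Any flexible scheme, $\Delta\ge n$ (Theorem 1) | No | at least $\Phi(n,k)-20$ |
| Alg. 1, large $n$, $\Delta\ge n^4$ (Theorem 3) | No | at most $\Phi(n,k)+O(1)$ |

**Borrowed techniques:** Passing from Hall's condition to full rank is standard [1]–[3]. Counting uncovered unknowns is familiar from LT codes [13]. Iterated logarithms also arise from multi-scale arguments for superconcentrators [14]. Our construction uses Latin hypercube sampling [15], and its analysis uses a generating function of the kind that counts stopping sets [16].

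### C. Summary of Contributions

- For $\Delta\ge n$, every flexible scheme has $\omega_k\ge\Phi(n,k)-20$ for all $k$ (Theorem 1). This can exceed the bound of [1] by an unbounded factor.
- For large $n$ and $\Delta\ge n^4$, one flexible scheme has $\omega_k\le\Phi(n,k)+O(1)$ for all $k$ (Theorems 2 and 3). Up to an additive constant, there is thus no trade-off between different numbers of stragglers.
- Under the same assumptions, the least possible value of $\max_k\omega_k/\hat\omega_k$ is $\log^*n+O(1)$ (Corollary 2).
- For large $n$ and $\Delta\ge n^{12}$, the least average row weight of $n$ real universally decodable matrices is $\log^*n+O(1)$ (Corollary 3).

## III. Minimum Weight of Flexible Encoding

Put $L_0=n$, and put $L_{j+1}=\ln L_j$ as long as $L_j\ge1$. For real $k\ge1$ let

$$h_0(k)=k^2,\qquad h_j(k)=k\ln(ek)\quad(j\ge1).$$

For $k\le\sqrt n$, let $p=p(k)$ be the largest $j$ with $h_j(k)\le L_j$. Define

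$$\Phi(n,k)=\begin{cases}\hat\omega_k,&k>\sqrt n,\\[1mm] k\Big[p+2-\big(h_p(k)/L_p\big)^{1/k}\Big],&k\le\sqrt n.\end{cases}\tag{1}$$

The lower bound rests on one observation. Suppose that $k\ll m$ devices respond. Their first $\ell_m$ jobs supply only about $k\Delta/m$ equations, however heavy those jobs are. Almost every unknown must therefore appear again in a later job.

Let $V_k$ be the total weight of the first $\ell_k$ jobs of all devices, divided by $n\Delta$. Then $\omega_k\ge kV_k$.

**Lemma 1.** In a flexible scheme with $\Delta\ge n$, for all $1\le k\le m\le n$,

$$V_k\ge1-\frac{k-1}n,\tag{2}$$

$$V_k-V_m\ge1-\frac{k-1}n-\Big(\frac{2k}m\Big)^{1/k}.\tag{3}$$

*Proof.* Each unknown occurs in the first $\ell_k$ jobs of at least $n-k+1$ devices. This is the argument of [1], and it gives (2).

For a set $R$ of $k$ devices, let $Z_R$ consist of the unknowns that occur in none of the jobs $\ell_m+1,\dots,\ell_k$ of those devices. The corresponding columns of the decoding matrix are linearly independent and are supported on $k\ell_m$ rows. Hence $|Z_R|\le k\ell_m\le2k\Delta/m$.

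Choose $R$ uniformly. An unknown that occurs in this range of jobs on $\delta$ devices lies in $Z_R$ with probability

$$\prod_{a=0}^{k-1}\Big(1-\frac\delta{n-a}\Big)_+\ \ge\ \Big(1-\frac\delta{n-k+1}\Big)_+^k .$$

The right side is convex and non-increasing in $\delta$. The average of $\delta$ over the unknowns is at most $n(V_k-V_m)$. Jensen's inequality gives

$$\Big(1-\frac{n(V_k-V_m)}{n-k+1}\Big)_+^k\le\frac{2k}m .$$

Thus $V_k-V_m\ge(1-\frac{k-1}n)(1-(2k/m)^{1/k})$, which implies (3). ∎

**Theorem 1.** Every flexible scheme with $\Delta\ge n$ satisfies, for all $1\le k\le n$,

$$\omega_k\ge kV_k\ge\Phi(n,k)-20 .$$

*Proof.* For $k>\sqrt n$, use (2). For $k\le\sqrt n$, we find an integer $m\in[k,n]$ with

$$\frac km\le\frac{h_p(k)}{L_p}\qquad\text{and}\qquad V_m\ge p+1-\frac{18}k.\tag{4}$$

This suffices. Indeed, $(k-1)/n\le1/k$ and $2^{1/k}\le1+1/k$, so (3) gives

$$V_k-V_m\ge1-\big(h_p(k)/L_p\big)^{1/k}-2/k.$$

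**Case 1:** $p=0$. Take $m=\lceil n/k\rceil$ and apply (2).

**Case 2:** $p\ge1$. Put $\lambda_j=L_{j+1}$ for $0\le j<p$, and $\lambda_p=\ln(ek)$. Let $m_j=\lceil L_j/\lambda_j\rceil$. We have $L_p\ge k\ln(ek)$, every $\lambda_j\ge1$, and $e^u\ge\max(u^2,2u)$ for $u\ge0$. It follows that

$$n\ge m_0\ge\dots\ge m_p\ge k,\qquad\lambda_j\le m_j,\qquad\sum_{j=1}^{p-1}\frac1{L_j}\le\frac1{L_p}\le\frac1k .$$

For $1\le j\le p$ we have $m_{j-1}\ge e^{L_j}/L_j$ and $(m_j-1)\lambda_j<L_j\le m_j^2$. Since $(2a^3)^{1/a}\le4$ for every positive integer $a$,

$$\Big(\frac{2m_j}{m_{j-1}}\Big)^{1/m_j}\le(2m_j^3)^{1/m_j}\,e^{-\lambda_j+\lambda_j/m_j}\le4e^{1-\lambda_j}.$$

Also $(m_j-1)/n\le L_j/n\le1/L_j$. By (2), $V_{m_0}\ge1-1/L_1$. Adding (3) along the chain gives

$$V_{m_p}\ge p+1-\frac1{L_1}-\sum_{j=1}^p\frac1{L_j}-4e\sum_{j=1}^{p-1}\frac1{L_j}-\frac4k\ \ge\ p+1-\frac{7+4e}k .$$

Hence $m=m_p$ satisfies (4). ∎

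The proof at level $k$ uses only sets of at least $k$ devices. It therefore also applies to lists cut after $\ell_k$ jobs.

**Corollary 1.** The function $\Phi$ has the following forms.

- (i) If $k\ge\sqrt n$, then $\Phi(n,k)=\hat\omega_k+O(1)$.
- (ii) If $n\ge3$ and $\ln^2n\le k\le\sqrt n$, then $\Phi(n,k)=\hat\omega_k+\ln(n/k^2)+O(1)$.
- (iii) If $k\le\sqrt n$, then $\Phi(n,k)=k\,(\log^*n-\log^*k+O(1))$. Moreover, $\log^*n\le\Phi(n,1)\le\log^*n+2$.

*Proof.* For $k\le\sqrt n$ we have $k-1\le\hat\omega_k\le k$, and $\Phi(n,k)=k$ at $k=\sqrt n$. This gives (i).

In (ii), $p=0$. With $d=\ln(n/k^2)$, we get $\Phi=k+k(1-e^{-d/k})=k+d+O(d^2/k)$, and $d^2\le k$.

For (iii), note that $p+1\le\Phi/k\le p+2$ and $\log^*n=p+\log^*L_p$. The definition of $p$ gives $k\le L_p<e^{k^2}$. So $\log^*L_p=\log^*k+O(1)$, and $\log^*L_p\in\{0,1\}$ when $k=1$. ∎

**Example 1.** Let $n=10^4$. By (2), $V_{1000}>0.9$. Two applications of (3) give $V_{10}>1.22$ and $V_1>2$. Thus $\omega_{10}>12.2$ and $\omega_1>2$. If $k$ were known, weights $10$ and $1$ would suffice.

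It is tempting to begin every list with uncoded jobs. The next result shows that this is expensive later.

**Proposition 1.** Suppose that $k,k+1,\dots,n$ all divide $\Delta$. A flexible scheme with $\omega_n=1$ has

$$\omega_k\ge k\Big(\frac1n+\sum_{m=k+1}^n\frac1m\Big).$$

*Proof.* The first $\Delta/n$ jobs of all devices have rank $\Delta$ and total weight at most $\Delta$. So they have weight one, and each unknown occurs in exactly one of them.

Let $k\le m<n$, and consider a job at a position in $(\Delta/(m+1),\Delta/m]$. Suppose its weight is below $m$. Choose $m$ devices that include its own device and those holding its unknowns uncoded. The resulting square decoding matrix has dependent rows, a contradiction. The jobs of one device in this range therefore have total weight at least $\Delta/(m+1)$. Sum over $m$. ∎

At $k=n/2$ this bound is $(2\ln2-o(1))\hat\omega_k$. Under the divisibility assumption and for large $n$, no flexible scheme can therefore meet the bound of [1] exactly at both $k=n$ and $k=n/2$.

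## IV. Proposed Matrix-vector Multiplication Approach

In this section $\Delta\ge n^4$. We fix absolute constants in the following order: $\epsilon=e^{-65}/8$, then $M\ge24$ from Claim 3, then a small $z_0>0$ and a large integer $D$ from Lemma 2. Finally, $n$ is sufficiently large in terms of these.

Identify job $v$ of a device with the interval $((v-1)/\Delta,v/\Delta]$. Each unknown receives random *marks* in $(0,1]$ on each device, and participates in the jobs that contain its marks. The marks are arranged in *passes*, one for each step of the chain in Theorem 1.

The base pass has distribution function

$$F_{-1}(y)=\min\Big\{1,\ 24y+\Big(1-\frac1{ny}\Big)_+\Big\}.$$

There is a further pass for every $j\ge0$ with $L_j\ge1$. It starts at the point $\tau_j\in(0,1]$ defined by $h_j(1/\tau_j)=L_j$. Set $F_j(y)=0$ for $y<\tau_j$. For $\tau_j\le y\le1$ set

$$d_j(y)=\ln\frac{L_j}{h_j(1/y)},\qquad F_j(y)=\min\big\{1,\ 1-e^{-y\,d_j(y)}+3(y-\tau_j)\big\}.$$

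With the remaining probability $1-F_j(1)$, pass $j$ places no mark.

> **Algorithm 1: Flexible scheme for matrix-vector multiplication**
>
> 1. Independently for each unknown, place the following marks.
>    - *Base marks.* Draw a uniform bijection $\pi$ from the devices to the *ranks* $1,\dots,n$, and independent uniform $U_i\in(0,1)$. On $W_i$, place the mark $F_{-1}^{-1}\big((\pi(i)-U_i)/n\big)$.
>    - *Pass marks.* On each device, for each pass $j\ge0$, place an independent mark with distribution $F_j$.
>    - *Uniform marks.* On each device, place $12$ independent marks, uniform on $(0,1/M]$.
> 2. Let each job also pick $D$ unknowns, uniformly and independently.
> 3. In each job, give the marked and picked unknowns independent coefficients from a continuous distribution. All other coefficients are zero.

We write $F_j(H)$ for the probability that a mark of pass $j$ lies in a set $H$.

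**Claim 1.** The marks have the following properties.

- (a) $n^{-1/2}=\tau_0<\tau_1<\cdots$, and $F_{j-1}(\tau_j)=1$ for every pass $j\ge0$.
- (b) If $H\subseteq(0,y]$ has measure at most $\eta$, then $F_{-1}(H)\le\frac{n\eta}{1+n\eta}+24\eta$. For $j\ge0$ and $y\ge\tau_j$, also $F_j(H)\le1-e^{-d_j(y)\eta}+5\eta$.
- (c) The densities of the marks of one unknown on one device sum to at most $2n$.
- (d) On any set of at most $\sqrt n$ devices, the joint law of the marks of one unknown is at most $e$ times the product of their individual laws.

### A. Straggler Resilience Guarantee

A *progress vector* $\mathbf y$ has entries $y_i\ge0$ that sum to $1$. The *received* jobs are the first $\lceil y_i\Delta\rceil$ jobs of each $W_i$, so their number lies between $\Delta$ and $2\Delta$. We call $\mathbf y$ *admissible* if it has one of two types.

- **Type I:** For some $k$, exactly $k$ entries equal $1/k$.
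- **Type II:** Every $y_i\Delta$ is an integer, and at most $n^{1/3}$ entries are nonzero.

There are at most $(2\Delta)^n$ admissible vectors. When many devices respond, the base marks suffice to handle small sets of unknowns.

**Claim 2.** Fix $k>\sqrt n$ devices and a set $S$ of $z\Delta$ jobs, where $0<z\le52^{-4}$. Every unknown has at least $24$ base marks in $(0,1/k]$ on these devices. The probability that all of these marks lie in $S$ is $O(z^3)$.

When few devices respond, we use one mark per device. For a device with progress $y\in[n^{-1/2},1/M]$, let $p=p(1/y)$. The *selected mark* of an unknown is the first of the following that lies in $(0,y]$:

1. its first uniform mark;
2. its mark of pass $p$;
3. its mark of pass $p-1$.

By Claim 1(a), the third always qualifies. The next claim says that the selected mark is well spread.

**Claim 3.** There is an absolute constant $M\ge24$ with the following property. Let $n^{-1/2}\le y\le1/M$ and $0<\zeta\le1/4$. The selected mark lies in any given $H\subseteq(0,y]$ of measure at most $\zeta y$ with probability at most $(\epsilon\zeta)^y$.

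This spread makes it unlikely that a set of unknowns crowds into few jobs.

**Claim 4.** Let $0<y\le1/12$. Throw $t=z\Delta\ge1$ balls independently, with a common distribution, into finitely many bins, where $z\le\epsilon/16$. Suppose that, for all $0<\zeta\le1/4$, every set of at most $\zeta y\Delta$ bins has probability at most $(\epsilon\zeta)^y$. If $Y$ is the number of occupied bins, then

$$\mathbb E\big[2^{-Y}\,\mathbf 1\{\text{no bin holds exactly one ball}\}\big]\le e\sqrt t\,(e^{63}\epsilon z)^{yt}.$$

**Lemma 2.** With probability at least $0.98$, the following holds for all admissible $\mathbf y$: every set $Z$ of unknowns participates in at least $|Z|$ received jobs.

*Proof.* In a bipartite graph between unknowns and jobs, call $Z$ *deficient* if it has fewer than $|Z|$ neighbors. For each admissible $\mathbf y$, form a subgraph $\mathcal G_{\mathbf y}$ of the participation graph by keeping only the following marks.

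- **(A)** If some $y_i\ge1/M$, keep the uniform marks on one such device.
- **(B)** If $\mathbf y$ has Type I with $k>\sqrt n$, keep the base marks in $(0,1/k]$ on the responding devices.
- **(C)** Otherwise, call $W_i$ *good* if $y_i\ge n^{-1/2}$, and keep the selected marks on the good devices.

In (C) there are at most $\sqrt n$ good devices, and their total progress $\chi$ is at least $1-n^{-1/6}$. Each has progress below $1/M$, so there are at least $12$ of them. Thus, in all three situations, every unknown keeps at least $12$ marks, and these lie in received jobs.

Write $t=|Z|$ and $z=t/\Delta$. Cases 1 and 2 exclude deficient sets with $z\le z_0$ from every $\mathcal G_{\mathbf y}$. Case 3 excludes larger ones from the full graph.

**Case 1:** $z\le n^{-2}$. A deficient $Z$ yields a set $S$ of $t$ jobs, among all $n\Delta$ jobs, that contains at least $12$ marks of each member of $Z$. This event does not involve $\mathbf y$. By Claim 1(c) and (d), one unknown has $12$ marks in a fixed $S$ with probability at most

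$$e(2nz)^{12}/12!\le(nz)^{12}\le z^6 .$$

The union bound over $Z$ and $S$ gives

$$\binom\Delta t\binom{n\Delta}tz^{6t}\le(e^2nz^4)^t\le n^{-t}.$$

The sum over $t\ge1$ is $o(1)$.

**Case 2:** $n^{-2}<z\le z_0$. Fix $\mathbf y$ and $t$. We show that $\mathcal G_{\mathbf y}$ has an inclusion-minimal deficient set of size $t$ with probability at most

$$2^{-t}(e\sqrt\Delta)^n.\tag{5}$$

In (A) and (B), all kept marks of an unknown lie in a given set of $t$ received jobs with probability at most $Cz^3$, for an absolute constant $C$. In (A) the probability is at most $(Mz)^{12}$, and in (B) we use Claim 2. For small enough $z_0$, the union bound gives

$$\binom\Delta t\binom{2\Delta}t(Cz^3)^t\le(2e^2Cz)^t\le2^{-t}.$$

In (C), no job has exactly one neighbor in a minimal deficient set $Z$, since removing that neighbor would leave a smaller deficient set. Let $Y_i$ count the neighbors of $Z$ on the good device $W_i$. Deficiency implies $1\le2^t\prod_i2^{-Y_i}$.

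By Claim 1(d), we may treat all marks of $Z$ on the good devices as independent, at the cost of a factor $e^t$. Take $z_0\le\epsilon/16$. Claims 3 and 4 then show that a fixed $Z$ is minimal deficient with probability at most

$$(2e)^t(e\sqrt t)^n(e^{63}\epsilon z)^{\chi t}.$$

Since $z>n^{-2}$ and $1-\chi\le n^{-1/6}$, we have $(e^{63}\epsilon z)^\chi\le2e^{63}\epsilon z$ for large $n$. There are at most $(e/z)^t$ choices of $Z$, and $4e^{65}\epsilon=1/2$. This proves (5).

In this case $t>\Delta/n^2\ge\sqrt\Delta$, while $n\le\Delta^{1/4}$. Hence the sum of (5) over all $t$ and all admissible $\mathbf y$ is $o(1)$.

**Case 3:** $z>z_0$. Here we use only the picks of Step 2. Shorten the received lists until exactly $\Delta$ jobs remain. If $Z$ is deficient, some $q=\Delta-t+1$ of these jobs have all their picks among the $q-1$ unknowns outside $Z$. This forces $q\ge2$. Put $\sigma=(q-1)/\Delta<1-z_0$.

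We count the sets of $q$ jobs that fit inside prefixes of total length $\Delta$. Such a set is determined by its size on each device and by the gaps between successive positions, starting from position $0$ on each device. The gaps are $q$ positive integers with sum at most $\Delta$. So there are at most $\binom{n+q-1}q\binom\Delta q$ such sets.

For all $\mathbf y$ together, the failure probability for this $q$ is at most

$$\binom{n+q-1}q\binom\Delta q\binom\Delta{q-1}\sigma^{Dq}\le\big(2e^3\sigma^{D-3}\big)^q .$$

Choose $D$ with $2e^3(1-z_0)^{D-3}\le1/10$. The sum over $q\ge2$ is then at most $1/90$.

The three cases together fail with probability at most $1/90+o(1)$. ∎

**Theorem 2.** Let $n$ be sufficiently large and $\Delta\ge n^4$. With probability at least $0.98$, Alg. 1 gives a flexible scheme that also decodes from any prefixes of total length $\Delta$ on at most $n^{1/3}$ devices.

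*Proof.* Assume the conclusion of Lemma 2. For each admissible $\mathbf y$, Hall's theorem matches the unknowns to distinct received jobs. The determinant of the matched rows is a nonzero polynomial in the coefficients, so it is almost surely nonzero. There are finitely many admissible vectors. Type I gives flexibility, and Type II gives the second assertion. ∎

### B. Computational Complexity for an Edge Device

**Theorem 3.** Let $n$ be sufficiently large and $\Delta\ge n^4$. With probability at least $0.9$, Alg. 1 gives a scheme that has the properties in Theorem 2 and satisfies

$$\omega_k\le\Phi(n,k)+C_0\qquad\text{for all }1\le k\le n.$$

Here $C_0=26+12M+2D$ is an absolute constant.

*Proof.* Consider the expected number of marks of one unknown in $(0,1/k]$ on one device. The uniform marks contribute at most $12M/k$.

If $k>\sqrt n$, only the base pass has started, and it contributes at most $(n-k)/n+24/k$. If $k\le\sqrt n$, passes $-1,\dots,p-1$ contribute $p+1$. Pass $p$ contributes at most $1-(h_p(k)/L_p)^{1/k}+3/k$, and later passes have not started.

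In either case the expectation is at most $(\Phi(n,k)+24+12M)/k$. By Claim 1(c), extending the interval to $\ell_k/\Delta$ adds at most $2n/\Delta\le1/n$.

Hoeffding's inequality [17] says that a sum of $\Delta$ independent variables in $[0,b]$ exceeds its mean by $a$ with probability at most $\exp(-2a^2/(\Delta b^2))$. The unknowns are independent, and each has at most $\ln n$ marks on a device. Take $b=\ln n$ and $a=\Delta/n$. With probability $1-o(1)$, none of the $n^2$ totals, one for each device and each $k$, exceeds its mean by $\Delta/n$.

Step 2 adds weight at most $D\ell_k\le2D\Delta/k$. Multiplying by $k/\Delta$ gives the bound, and Theorem 2 completes the proof. ∎

**Corollary 2.** For large $n$ and $\Delta\ge n^4$, the minimum of $\max_k\omega_k/\hat\omega_k$ over flexible schemes is $\log^*n+O(1)$.

*Proof.* For the lower bound, take $k=1$ in Theorem 1 and Corollary 1(iii). For the upper bound, use Theorem 3. If $k>\sqrt n$, then $\hat\omega_k\ge1$ and the ratio is $O(1)$. Otherwise $\hat\omega_k\ge k(1-n^{-1/2})$, and Corollary 1(iii) applies. ∎

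### C. Extension to Heterogeneous Systems

If the devices have arbitrary unknown speeds, the server would like to decode as soon as $\Delta$ jobs have arrived in total. This is exactly universal decodability.

**Corollary 3.** Let $\Delta\ge n$. Every family of $n$ universally decodable $\Delta\times\Delta$ matrices has average row weight at least $\log^*n-20$. For large $n$ and $\Delta\ge n^{12}$, there is a real family in which every matrix has at most $(\log^*n+O(1))\Delta$ nonzero entries.

*Proof.* A universally decodable family is flexible, and its average row weight is $V_1$. Theorem 1 and Corollary 1(iii) give the lower bound.

For the upper bound, run Alg. 1 for $n^3$ devices and keep $n$ of the matrices. They are universally decodable by Theorem 2. By Theorem 3, each has at most $(\Phi(n^3,1)+C_0)\Delta$ nonzero entries, and $\log^*(n^3)=\log^*n+O(1)$. ∎

## V. Consequences for Matrix-matrix Multiplication

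To compute $\mathbf A^T\mathbf B$, partition the two matrices into $\Delta_A$ and $\Delta_B$ block-columns. There are $\Delta=\Delta_A\Delta_B$ unknowns $\mathbf A_a^T\mathbf B_b$. As in [1], a job multiplies a combination of $\omega_A$ blocks of $\mathbf A$ by a combination of $\omega_B$ blocks of $\mathbf B$, and has weight $\omega_A\omega_B$.

Theorem 1 assumes no structure in the rows of $\mathbf G_i$, so it holds for every such scheme with $\Delta\ge n$. For large $n$, Alg. 1 matches it up to an additive constant when $\Delta_A\ge n^4$ and $\Delta_B=1$. That choice gives every device all of $\mathbf B$. We do not prove a matching upper bound for devices that store only a fraction of $\mathbf B$.

## VI. Conclusion

For large $n$ and $\Delta\ge n^4$, we determined the minimum weight of flexible matrix-vector encodings up to an additive constant, and one scheme attains it at every level. The weights of [1] can be kept, up to that constant, without knowing the number of stragglers, provided that at least $\sqrt n$ devices respond. With fewer devices a new obstruction appears, and its worst-case price is a factor $\log^*n+O(1)$.

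The constant $C_0$ is very large, and we make no claim about numerical stability or speed at practical sizes. Our cost is the number of nonzero coefficients, as in [1]. It does not bound the arithmetic of devices that receive uncoded blocks and combine the products afterwards. Open problems include explicit schemes with small constants, the range $n\le\Delta<n^4$, and matrix-matrix schemes that limit the storage of both inputs.

## Appendix

### A. Proof of Claim 1

(a) We have $\tau_0=n^{-1/2}$ and $F_{-1}(\tau_0)=1$ directly. For $j\ge1$ put $k=1/\tau_j$, so that $L_{j-1}=(ek)^k\ge ek^2$. Since $h_{j-1}(u)\le u^2$, we get $1/\tau_{j-1}\ge\sqrt e\,k$. Hence $3(\tau_j-\tau_{j-1})\ge1/k$. On the other hand,

$$e^{-\tau_jd_{j-1}(\tau_j)}=\Big(\frac{h_{j-1}(k)}{L_{j-1}}\Big)^{1/k}\le\frac{k^{2/k}}{ek}\le\frac1k .$$

Thus $F_{j-1}(\tau_j)=1$.

(b) The density of $F_{-1}$ at $u$ is at most $24+\mathbf 1\{u>1/n\}/(nu^2)$. Among sets of measure at most $\eta$, the second term has its largest integral on $[1/n,1/n+\eta]$. That integral is $n\eta/(1+n\eta)$.

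For $j\ge0$, the function $d_j$ is increasing and $1\le wh_j'(w)/h_j(w)\le2$ for $w\ge1$. So on $[\tau_j,y]$ the map $u\mapsto u\,d_j(u)$ has derivative between $1$ and $d_j(y)+2$. It sends $H\cap[\tau_j,y]$ to a subset of $[0,\infty)$ of measure at most $(d_j(y)+2)\eta$. Integrating $e^{-v}$ over this subset gives

$$F_j(H)\le1-e^{-(d_j(y)+2)\eta}+3\eta\le1-e^{-d_j(y)\eta}+5\eta .$$

(c) The base density is at most $n+24$, and the uniform marks contribute at most $12M$. There are at most $\log^*n+1$ further passes, each of density at most $\ln n+5$.

(d) Only the base marks are dependent. On $q\le\sqrt n$ devices, the variables $(\pi(i)-U_i)/n$ have uniform marginals and joint density at most

$$\Big(\frac n{n-q+1}\Big)^q\le\exp\frac{q(q-1)}{n-q+1}\le e .\qquad∎$$

### B. Proof of Claim 2

Put $s=n-k$. Since $F_{-1}(1/k)\ge(s+24)/n$, the ranks $1,\dots,s+24$ give marks in $(0,1/k]$. At most $s$ of these ranks go to other devices. This proves the first assertion.

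Let $J\subseteq\{1,\dots,s+24\}$ with $|J|\ge24$. Let $\beta$ bound the density of $F_{-1}$ at the marks produced by ranks in $J$. Let $X$ count the chosen devices whose rank lies in $J$. We show that the probability in question is at most

$$\Pr(X<12)+\Big(\frac{4n\beta z}{k|J|}\Big)^{12}.\tag{6}$$

Let $\alpha(i,r)$ be the probability that the base mark on $W_i$ lies in $S$, given $\pi(i)=r$. Its sum over the chosen devices and over $r\in J$ is at most $n\beta z$.

Given $X\ge12$, pick at random an ordered list of $12$ of the $X$ devices. By symmetry, the list of device–rank pairs is uniform over all lists with distinct chosen devices and distinct ranks in $J$. There are at least $(k|J|/4)^{12}$ such lists. The $U_i$ are independent, so summing products of the $\alpha(i,r)$ proves (6).

Put $\gamma=z^{-1/4}\ge52$.

*Case 1:* $s\le n/\gamma$. Take $J=\{1,\dots,24\}$. These marks are at most $1/n$, so we may take $\beta=24$. Since $k\ge n/2$, the second term of (6) is at most $(8z)^{12}$. The first is at most $\binom{24}{12}(s/n)^{12}=O(z^3)$.

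*Case 2:* $s>n/\gamma$ and $k>n/\gamma$. Take $J=\{1,\dots,s+24\}$ and $\beta=2n$. Then $X\ge24$, and the second term is at most $(8\gamma^2z)^{12}=O(z^6)$.

*Case 3:* $k\le n/\gamma$. Put $g=\lceil\gamma k/2\rceil\le s$ and $J=\{s-g+1,\dots,s\}$. A mark $u$ produced by $J$ has $u\le1/k$ and $F_{-1}(u)\ge1-(k+g)/n$. Using $k^2>n$, we get

$$\min\Big\{1,\frac1{nu}\Big\}\le\frac{k+g}n+\frac{24}k\le\frac{25k+g}n<\frac{\gamma k}n\le1 .$$

So $1/u<\gamma k$, and we may take $\beta=2\gamma^2k^2/n$. The second term is at most $(16\gamma z)^{12}=O(z^9)$.

The variable $X$ is hypergeometric with mean $kg/n\ge\gamma/2$. The expectation of a convex function of a sample sum can only increase when the sampling is done with replacement [17, Theorem 4]. Hence

$$\Pr(X<12)\le2^{12}\,\mathbb E\,2^{-X}\le2^{12}\Big(1-\frac g{2n}\Big)^k\le2^{12}e^{-\gamma/4}=O(z^3).\qquad∎$$

### C. Proof of Claim 3

Here $C\ge1$ denotes absolute constants that do not depend on $M$. Put $k=1/y\ge24$, $p=p(k)$, $d=d_p(y)$ and $\rho=\zeta e^d$. By the maximality of $p$,

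$$0\le d\le\ln L_p<k\ln(ek)\le k^2.\tag{7}$$

*Step 1: the previous pass.* We show that

$$F_{p-1}(H)\le\min(1,C\rho)^y+24\zeta y.\tag{8}$$

If $p=0$, then $n\zeta y=\rho k$. Bernoulli's inequality gives $(\rho k/(1+\rho k))^k\le\rho$, so Claim 1(b) yields (8).

If $p\ge1$, then $d_{p-1}(y)\,\zeta y\le L_p\zeta y=\rho\ln(ek)$. By Claim 1(b), it suffices to show that $(1-(ek)^{-\rho})^k\le C\rho$. This is clear for $\rho\ge1/2$. For $\rho<1/2$, separating one factor gives

$$\big(1-(ek)^{-\rho}\big)^k\le\rho\ln(ek)\,\exp\Big(-\frac{k-1}{\sqrt{ek}}\Big)\le C\rho .$$

*Step 2: the two passes together.* Let $T'$ be the mark that would be selected if the uniform mark were ignored. Pass $p$ misses $(0,y]$ with probability at most $e^{-dy}$. By independence, Claim 1(b) and (8),

$$\Pr(T'\in H)\le Q+29\zeta y,\qquad Q=1-e^{-d\zeta y}+\min(e^{-d},C\zeta)^y .$$

If $d\le\zeta^{-1/2}$, then $Q\le(C\zeta)^y+y\sqrt\zeta$.

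Suppose instead that $d>\zeta^{-1/2}$. Since $\zeta\le1/2$, we have $Q\le1-E/k$, where

$$E=k\,e^{-dy/2}\big(1-e^{-dy/2}\big).$$

If $d\le k$, then $E\ge d/(2e)$. If $d>k$, then (7) gives $E\ge k(ek)^{-1/2}(1-e^{-1/2})\ge\sqrt k/6$. In either case $E\ge d^{1/4}/6$. Therefore

$$Q^k\le e^{-d^{1/4}/6}\le C/d^2\le C\zeta .$$

Since $\sqrt\zeta\le\zeta^y$, both alternatives give

$$\Pr(T'\in H)\le(1+30y)(C\zeta)^y\le(C_1\zeta)^y,$$

where $C_1\ge1$ is absolute and does not depend on $M$.

*Step 3: the uniform mark.* Let $T$ be the selected mark. Since $\zeta\le\zeta^y/2$,

$$\Pr(T\in H)\le My\zeta+(1-My)(C_1\zeta)^y\le\Big(1-\frac{My}2\Big)(C_1\zeta)^y\le\big(C_1e^{-M/2}\zeta\big)^y .$$

Choose $M\ge24$ with $C_1e^{-M/2}\le\epsilon$. ∎

### D. Proof of Claim 4

Order the bin probabilities as $\alpha_1\ge\alpha_2\ge\cdots$, and put $f(a)=1+\frac12(e^a-1-a)$. By the multinomial formula, the expectation is $t!$ times the coefficient of $\xi^t$ in $\prod_vf(\alpha_v\xi)$.

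This series has nonnegative coefficients, so we may bound that coefficient by evaluating at $\xi=t(\epsilon z)^{-y}$. Write $a_v=\alpha_v\xi$ and $\nu=yt$. Using $t!\le e\sqrt t\,(t/e)^t$, the expectation is at most

$$e\sqrt t\,(\epsilon z)^\nu\,e^{-t}\prod_vf(a_v).\tag{9}$$

Let $g$ be the largest index with $a_g\ge\min\{1,(\nu/g)^{2/3}\}$, or $0$ if there is none. Put $K=\max(1,g/\nu)$.

*Bins after $g$.* Here $a_v<1$, so $f(a_v)\le e^{a_v^2/2}$. Moreover,

$$\sum_{v>g}a_v^2\le\int_0^\infty\min\{1,(\nu/u)^{4/3}\}\,du=4\nu .$$

These bins contribute at most $e^{2\nu}$ to the product.

*The first $g$ bins.* Their total probability is at most $(\epsilon K^2z)^y$. If $Kz\le1/4$, this follows from the hypothesis, because $g\le Kz\,y\Delta$. Otherwise it is trivial, because $\epsilon K^2z\ge\epsilon/(16z)\ge1$. Hence $\sum_{v\le g}a_v\le tK^{2y}$.

For all $a\ge0$,

$$e^{-a}f(a)=\tfrac12\big(1+(1-a)e^{-a}\big)\le e^{-\min(a,1)/2}.$$

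For $v\le g$ we have $\min(a_v,1)\ge K^{-2/3}$, and $gK^{-2/3}\ge\nu(K^{1/3}-1)$. These bins therefore contribute at most

$$\exp\Big(tK^{2y}-\frac\nu2\big(K^{1/3}-1\big)\Big).$$

The function $(K^{2y}-1)/y$ is non-decreasing in $y$, and $y\le1/12$. So $t(K^{2y}-1)\le12\nu(K^{1/6}-1)$. With $w=K^{1/6}$, we obtain

$$e^{-t}\prod_vf(a_v)\le\exp\Big(\nu\Big[12(w-1)-\frac{w^2-1}2+2\Big]\Big)\le e^{63\nu},$$

since the bracket has maximum $62.5$, at $w=12$. Substituting into (9) proves the claim. ∎
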